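# Which Buildings Guarantee Envy-Free Improvements? Rigidity and the Role of Surplus Apartments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Reconstruct and Divide project, $n$ homeowners exchange old apartments for new ones and compare their improvements. Envy may be unavoidable even with payments. We ask how the new building should be planned so that an envy-free allocation exists *whatever the owners' tastes turn out to be*. Utilities are quasilinear, and values are additive in $d$ real-valued apartment characteristics.

First, suppose there are exactly $n$ new apartments, and their characteristic vectors are not collinear. We prove that envy-freeness is guaranteed if and only if all old apartments are identical, or the new building is the old one with the same change applied to every apartment. For binary characteristics, non-collinearity is not needed.

Second, suppose there are surplus apartments, and the units to be sold are chosen after the tastes are known. Every building with at most $d(n-1)$ apartments fails the guarantee for almost every old building. Almost every building with $(d+1)(n-1)$ apartments provides it for any given old building, once the differences between the new apartments are scaled up sufficiently. For two characteristics the threshold is exactly $2n-1$. The proof also improves the lower bound of Grigoriev and Podolskii on rational testing sets for tropical polynomials.

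## 1 Introduction

Klein Elmalem, Gonen and Segal-Halevi [12] model an urban renewal process in which a building is torn down and its owners receive apartments in its replacement. An owner is envious when a neighbor's improvement, including any payment, looks larger than her own. They show that an envy-free allocation may not exist, and therefore study how to reduce envy for given valuations. For strategic reasons, they also propose deriving valuations from apartment *characteristics*.

Characteristics make it possible to ask a different question. The old building is known, the new one is chosen by a planner, and only the tastes are private. **Which plans guarantee an envy-free allocation for all tastes?**

One such plan gives everybody the same upgrade, say 20 more square meters and two more floors. One might expect that it also suffices to make the new apartments very different from one another. The old differences would then be negligible, and without old apartments envy can always be eliminated [17]. The following example shows an obstacle.

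**Example 1.1.** Alice and Carl live on floor 0 and Bob lives on floor 1. The new building has two apartments on floor 0 and one on floor $h>1$. The owners agree about everything except the value of height, which is lowest for Alice and highest for Carl. In an envy-free allocation, the numbers of floors gained by Alice, Bob and Carl must be nondecreasing (see (2) below). The possibilities are $(h,-1,0)$, $(0,h-1,0)$ and $(0,-1,h)$, and none qualifies.

### 1.1 Our Results

We use the difference model of [12] with additive characteristics. We allow characteristics such as area to be real numbers, so an apartment is a point in $\mathbb R^d$.

In Section 3 there are as many new apartments as owners. If the new apartments are not collinear, then envy-freeness is guaranteed exactly when the old apartments are identical or the new building is a translate of the old one (Theorem 3.1). No genericity is assumed. This yields a complete answer for the binary additive characteristics of [12]. Under mild assumptions it also settles their multiplicative model, where "translate" becomes "exact copy".

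In Section 4 the building has $m\ge n$ apartments, and those not assigned are sold. Let $s(n,d)$ be the least $m$ for which some new building guarantees envy-freeness for a set of old buildings of positive measure. We prove (Theorem 4.1) that
$$d(n-1)+1\;\le\; s(n,d)\;\le\;(d+1)(n-1),$$
and that the lower bound is exact for $d\le2$. Thus a guarantee that does not rest on exact coincidences takes about $d$ apartments per owner. The positive result needs new apartments that differ sufficiently, and it makes no efficiency claim.

In Section 5 we note, for comparison, that proportionality can be guaranteed without surplus whenever the new apartments affinely span $\mathbb R^d$ and differ sufficiently.

### 1.2 Related Work

Comparing improvements goes back to the fair net trades of Schmeidler and Vind [15]. Without endowments, the assignments that payments can make envy-free are characterized by Aragones [2] and by Halpern and Shah [9]. The closest work is [12], which extends this characterization to endowments. It gives sufficient conditions on valuations, and an example of characteristics and tastes with no envy-free allocation. It does not ask which buildings exclude such examples.

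Boehmer and Kreisel [3] study commonly agreed initial utilities. Surplus houses appear in the work of Gan, Suksompong and Voudouris [7] and of Dai et al. [5], in both cases without endowments.

Our surplus problem turns out to be governed by the *universal testing sets* of Grigoriev and Podolskii [8]. These are point sets on which no tropical polynomial with $n$ monomials vanishes identically. For rational points in dimension $d$, they place the minimum size between roughly $(d+1)n/2$ and $(d+1)n$, and show that it is $2n-1$ in the plane. Our upper bounds on testing sets are essentially theirs. We give proofs because we need real exponents and stability under perturbation. Our lower bound reduces their gap from a factor of about $2$ to a factor of $1+1/d$ (Corollary 4.7).

Several tools are borrowed. Lemma 4.4 is a version, with a margin, of a theorem on tropical rank [1, 6]. Lemma 4.5 is the mixed-subdivision argument behind the tropical Bernstein theorem [11]. Lemma 4.8(a) uses a spanning-tree argument from rigidity theory [18, 19]. The criterion in Section 5 is a finite form of a known characterization of convex order [4, 20].

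## 2 Preliminaries

**Agents and buildings.** There are $n\ge2$ agents. A *project* $(O,M)$ consists of an old building $O=(o_1,\dots,o_n)$ and a new building $M=(a_1,\dots,a_m)$, where $m\ge n$. Apartments are points of $\mathbb R^d$, and repetitions are allowed. Agent $i$ owns $o_i$. She has a *taste* $\alpha_i\in\mathbb R^d$ and values an apartment $x$ at $v_i(x)=\langle\alpha_i,x\rangle$. When $m=n$, we call $M$ a *translate* of $O$ if $M=O+t$ as multisets for some $t\in\mathbb R^d$.

**Envy.** An assignment $A$ gives each agent $i$ a new apartment $A_i$, using each apartment at most once. Her *improvement vector* is $z_i=A_i-o_i$. The assignment is *EF-able* if there are payments $p_i$, summing to zero, that make it envy-free (EF):
$$v_i(A_i)-v_i(o_i)+p_i\ \ge\ v_i(A_j)-v_i(o_j)+p_j\qquad\text{for all }i,j.$$
By [12, Theorem 3.1], for arbitrary valuations this holds if and only if no permutation of the improvements among the agents increases their total value. In our notation, the condition is
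$$\sum_i\langle\alpha_i,z_i\rangle\ \ge\ \sum_i\langle\alpha_{\sigma(i)},z_i\rangle\qquad\text{for every permutation }\sigma.\tag{1}$$
In particular, an EF-able assignment satisfies
$$\langle\alpha_i-\alpha_j,\;z_i-z_j\rangle\ge0\qquad\text{for all }i,j.\tag{2}$$

**Guarantees.** A project *guarantees EF* if every taste profile admits an EF-able assignment. Three facts follow from (1).

- **Invariance.** Nothing changes if we translate $O$, translate $M$, add a common vector to all tastes, or multiply all tastes by a positive number. So restricting tastes to a nonempty open set, such as the positive vectors, gives the same notion.
- **Closedness.** The profiles that admit an EF-able assignment form a closed set. So a guarantee that fails does so on an open set of profiles.
- **Projection.** If $(O,M)$ guarantees EF and $L$ is a linear map, then $(LO,LM)$ guarantees EF. To see this, use tastes of the form $L^{\mathsf T}\alpha_i$.

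The *projection on $u$* is the project obtained from the map $x\mapsto\langle u,x\rangle$.

## 3 Projects without Surplus

Throughout this section, $m=n$.

**Theorem 3.1.** *Suppose the new apartments do not all lie on one line. Then $(O,M)$ guarantees EF if and only if all old apartments are identical or $M$ is a translate of $O$.*

Both conditions suffice even for collinear $M$. If the old apartments are identical, a welfare-maximizing assignment satisfies (1). If $M$ is a translate, all the $z_i$ can be made equal. We prove necessity by studying projections.

### 3.1 A Single Characteristic

Let $d=1$, and number the apartments so that $o_1\le\dots\le o_n$ and $a_1\le\dots\le a_n$. An assignment *fits* an ordering of the agents if $z_i$ is nondecreasing along that ordering. By (2) and the rearrangement inequality, a project guarantees EF exactly when every ordering has a fitting assignment. In a fitting assignment,
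$$\text{if $i$ precedes $j$ and $o_i\le o_j$, then }A_i\le A_j.\tag{3}$$

An *old block* is a maximal interval of indices on which $o_k$ is constant. *New blocks* are defined in the same way from $a_k$. A block is *tied* if it has at least two indices.

**Lemma 3.2.** *Suppose $d=1$ and $(O,M)$ guarantees EF.*

*(a) Every new block is contained in an old block.*

*(b) If some new block is tied and $M$ is not a translate of $O$, then exactly one old block is tied, and it is larger than every new block.*

*Proof.* (a) By (3), an assignment fitting the ordering $1,\dots,n$ has $A_k=a_k$ for all $k$. Hence $a_{k+1}-a_k\ge o_{k+1}-o_k\ge0$.

(b) We first prove the following claim.

> $(*)$ If $a_k=a_{k+1}$ and $t=a_k-o_k$, then for every $q\ne o_k$, the value $q+t$ occurs in $M$ at least as often as $q$ occurs in $O$.

Order the agents in three groups. First come $1,\dots,k$, in this order. Next come all agents with $o_j>o_k$. Last come the remaining agents, who have $o_j=o_k$.

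Take a fitting assignment. By (3), the first group receives the values $a_1,\dots,a_k$ in order, so $z_k=t$. Some later agent $j$ receives the value $a_{k+1}=o_k+t$. Since $z_j\ge t$ and $o_j\ge o_k$, both inequalities are equalities. So $j$ is in the last group. Every agent of the middle group lies between $k$ and $j$, and therefore has improvement exactly $t$.

This proves $(*)$ for $q>o_k$. For $q<o_k$, apply the same argument to $(-O,-M)$, using $o_k=o_{k+1}$ from (a).

Now let $B$ be a largest old block, with size $K\ge2$ and value $c$. A new block of size $K$ would coincide with an old block. Then $(*)$ would also hold for $q=o_k$, and $M$ would be a translate of $O$. So all new blocks are smaller than $K$.

A tied new block outside $B$ would produce a new block of size at least $K$, by $(*)$ with $q=c$. So all tied new blocks lie in $B$.

Finally, suppose another old block, with value $q\ne c$, is tied. By $(*)$, whenever a value $y$ is repeated in $M$, so is $y+q-c$. This gives infinitely many repeated values, a contradiction. ∎

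### 3.2 Several Characteristics

The next lemma lifts a translation from one projection to the whole project.

**Lemma 3.3.** *Suppose $(O,M)$ guarantees EF. Suppose that in the projection on some $u$, the old apartments are not all equal and the new building is a translate of the old one. Then $M$ is a translate of $O$.*

*Proof.* Call $\langle u,x\rangle$ the *height* of $x$, and let the new heights be the old heights plus $t$. Let $I$ be the set of agents whose old apartments have maximum height, and let $J\neq\emptyset$ be its complement. Let $Z$ be the finite set of all vectors $a_k-o_i$.

Fix $w\in\mathbb R^d$. Give the agents in $I$ the taste $Ku+w$ and those in $J$ the taste $0$, and take an EF-able assignment. By (2),
$$K\langle u,z_i-z_j\rangle+\langle w,z_i-z_j\rangle\ge0\qquad(i\in I,\ j\in J).$$
As $Z$ is finite, for large $K$ this forces $\langle u,z_i\rangle\ge\langle u,z_j\rangle$. Then $A_i$ is strictly higher than $A_j$. So $I$ receives the $|I|$ highest new apartments, a set that does not depend on $w$.

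Consequently $\langle u,z_i\rangle=t$ on $I$ and $\langle u,z_j\rangle\le t$ on $J$. The average over all agents is $t$, so equality holds throughout. The displayed inequality becomes
$$\langle w,z_i\rangle\ge\langle w,z_j\rangle\qquad(i\in I,\ j\in J).\tag{4}$$

Let $\mu_I$ and $\mu_J$ be the average improvement vectors of the two groups. They do not depend on $w$. By (4), $\langle w,\mu_I-\mu_J\rangle\ge0$ for every $w$, so $\mu_I=\mu_J$. Hence all inequalities in (4) are equalities.

Choose $w$ so that $\langle w,\cdot\rangle$ is injective on $Z$. For this $w$, all improvement vectors are equal. ∎

*Proof of Theorem 3.1.* Suppose that $(O,M)$ guarantees EF, the old apartments are not all identical, and $M$ is not a translate of $O$. A generic linear map to $\mathbb R^2$ keeps $M$ non-collinear and is injective on the set $Z$ above. It therefore preserves all our assumptions, and we may take $d=2$.

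No projection on a vector $u\ne0$ makes $M$ a translate of $O$. If the projected old apartments are not all equal, this is Lemma 3.3. If they are all equal, it holds because $M$ is not collinear. So Lemma 3.2(b) applies to every projection in which two new apartments tie.

*Case 1: two old apartments equal the same point $q$.* Let $u$ be the inner normal of an edge of the polygon $\operatorname{conv}M$. In the projection on $u$, the lowest new block is tied. By Lemma 3.2, the lowest old block is the only tied old block, so it contains the two copies of $q$.

Thus $\langle u,o_j-q\rangle\ge0$ for every $j$ and every inner normal $u$. A ray that starts in the polygon and has direction $o_j-q$ therefore never leaves it. The polygon is bounded, so $o_j=q$ for all $j$, a contradiction.

*Case 2: the old apartments are distinct.* Lemma 3.2(a), applied to a projection that separates them, shows that the new apartments are distinct too.

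For a direction $\pm u$, let $T_O(u)$ and $T_M(u)$ count the pairs of old and of new apartments that tie in the projection on $u$. Two distinct points of the plane tie in exactly one direction. Hence
$$\sum_{\pm u}T_O(u)=\binom n2=\sum_{\pm u}T_M(u).$$
By Lemma 3.2, $T_M(u)\le T_O(u)$ always holds, and the inequality is strict whenever $T_M(u)>0$. This is a contradiction. ∎

### 3.3 Collinear, Binary and Multiplicative Characteristics

Suppose $M$ lies on a line and EF is guaranteed. Applying Lemma 3.2(a) to the directions orthogonal to this line shows that $O$ lies on a parallel line. So the collinear case reduces to $d=1$. Barring coincidences, it has a simple answer.

**Proposition 3.4.** *Let $d=1$, with apartments numbered increasingly. Suppose $a_k-o_i\ne a_l-o_j$ whenever $k\ne l$ and $i\ne j$. Then $(O,M)$ guarantees EF if and only if $a_{k+1}-a_k\ge o_n-o_1$ for all $k<n$.*

*Proof.* If the gaps are this large, then handing out $a_1,\dots,a_n$ along an ordering fits that ordering.

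Conversely, suppose EF is guaranteed. Each of the $n!$ assignments fits exactly one ordering, and each of the $n!$ orderings is fitted. So fitting is a bijection.

Fix $k<n$. There are $k!(n-k)!$ orderings that put the agents $1,\dots,k$ first. By (3), whose inequality is now strict, their assignments give these agents the $k$ lowest apartments. There are exactly $k!(n-k)!$ such assignments, so all of them arise in this way. One of them has $A_1=a_k$ and $A_n=a_{k+1}$. Hence $a_k-o_1\le a_{k+1}-o_n$. ∎

The hypothesis matters. For $O=(0,0,1)$ and $M=(-\frac12,0,1)$, every ordering is fitted, with improvements $(-\frac12,0,0)$ or $(-\frac32,0,1)$.

In [12] a characteristic is either present or absent. In that case there are no exceptions.

**Corollary 3.5.** *If all apartments lie in $\{0,1\}^d$, then $(O,M)$ guarantees EF if and only if all old apartments are identical or $M$ is a translate of $O$.*

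*Proof.* Only necessity for collinear $M$ remains. Assume the old apartments are not all identical. By Lemma 3.2(a), neither are the new ones. A line contains at most two binary vectors, so $M$ takes two values $b,b'$ and $O$ takes two values $c,c'$.

The two differences are parallel and have entries in $\{0,\pm1\}$, so we may assume $b-b'=c-c'$. In the projection on $b-b'$, the two new blocks coincide with the two old blocks by Lemma 3.2(a). Hence $M=O+(b-c)$. ∎

In the multiplicative model of [12], an apartment $x$ has a base price $\phi_x>0$ and characteristics $\beta_x\in\{0,1\}^d$. An agent's taste $\theta$ lists the logarithms of her factors, and her value is $v_\theta(x)=\phi_xe^{\langle\theta,\beta_x\rangle}$. Two apartments are identical if they agree in both $\phi$ and $\beta$.

**Corollary 3.6.** *In the multiplicative model, let tastes range over a nonempty open set $\Theta\subseteq\mathbb R^d$. Suppose every apartment has some characteristic, and at least three different sets of characteristics occur in $M$. Then EF is guaranteed if and only if all old apartments are identical or $M$ is an exact copy of $O$.*

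*Proof.* Sufficiency is as before. For necessity, let $\gamma_\theta(x)=v_\theta(x)\beta_x$ be the gradient of $v_\theta(x)$ with respect to $\theta$.

Fix $\theta\in\Theta$ and vectors $\alpha_1,\dots,\alpha_n$. Some one assignment is EF-able for the tastes $\theta+\varepsilon\alpha_i$ along a sequence $\varepsilon\downarrow0$. Its permutation inequalities are equalities at $\varepsilon=0$. Differentiating them gives (1) with $z_i=\gamma_\theta(A_i)-\gamma_\theta(o_i)$. So the additive project $(\gamma_\theta O,\gamma_\theta M)$ guarantees EF.

Next, $\gamma_\theta M$ is non-collinear for almost every $\theta$. To see this, take new apartments $x_1,x_2,x_3$ with distinct vectors $\beta_1,\beta_2,\beta_3$. These vectors are pairwise linearly independent. So the three gradients can be collinear only if $\beta_3=s\beta_1+t\beta_2$ for some $s,t$, and
$$s/v_\theta(x_1)+t/v_\theta(x_2)=1/v_\theta(x_3).$$
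Distinct exponentials are linearly independent, so this analytic equation holds only on a null set.

By Theorem 3.1, almost every $\theta\in\Theta$ satisfies one of finitely many systems of analytic equations. One of these systems holds on a set of positive measure, and hence identically.

If that system says that all $\gamma_\theta(o_i)$ are equal, then the old apartments are identical. Otherwise, for some assignment, $\tau(\theta)=\gamma_\theta(A_i)-\gamma_\theta(o_i)$ does not depend on $i$. If $\tau\not\equiv0$, then for every $i$ the exponential $e^{\langle\theta,\beta_{A_i}\rangle}$ has a nonzero coefficient in $\tau$. But $\tau$ involves at most two exponentials, a contradiction. So $\tau\equiv0$, and each $A_i$ is identical to $o_i$. ∎

## 4 Projects with Surplus

We now allow $m>n$. The apartments left unassigned may depend on the tastes.

**Theorem 4.1.**

*(a) If $m\le d(n-1)$, then for every $M$, the old buildings $O$ for which $(O,M)$ guarantees EF lie in a finite union of hyperplanes of $\mathbb R^{dn}$.*

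*(b) If $m=(d+1)(n-1)$, then for almost every $M$ there is $r>0$ with the following property. For every $\lambda>0$, the project $(O,\lambda M)$ guarantees EF whenever the old apartments lie in a ball of radius $\lambda r$.*

*(c) If $d\le2$, then some $M$ with $m=d(n-1)+1$ has the property in (b).*

### 4.1 Testing Sets

The following is the notion of [8] with real exponents, together with a stable version.

**Definition 4.2.** A point $x$ is a *tie point* of functions $f_1,\dots,f_n$ if $\max_if_i(x)$ is attained by at least two indices. A building $M$ is a *testing set* if, for any $n$ affine functions with pairwise distinct gradients, some apartment of $M$ is not a tie point. It is *$r$-stable* if it remains a testing set whenever each apartment is moved by distance at most $r$.

**Lemma 4.3.** *If $M$ is not a testing set, then the old buildings $O$ for which $(O,M)$ guarantees EF lie in a finite union of hyperplanes.*

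*Proof.* Let every apartment of $M$ be a tie point of $f_1,\dots,f_n$, whose gradients $\alpha_1,\dots,\alpha_n$ are distinct. The $n!$ linear forms $O\mapsto\sum_i\langle\alpha_{\sigma(i)},o_i\rangle$ are distinct. So for $O$ outside finitely many hyperplanes, exactly one of them is largest. Relabel the functions so that it is the one with $\sigma=\mathrm{id}$, and give agent $i$ the taste $\alpha_i$.

Suppose $A$ is EF-able. Adding the strict inequalities for $O$ to (1) gives
$$\sum_if_i(A_i)>\sum_if_{\sigma(i)}(A_i)\qquad\text{for every }\sigma\ne\mathrm{id}.\tag{5}$$
Each $A_i$ is a tie point, so some index $\psi(i)\ne i$ attains the maximum there. The map $\psi$ has a cycle of length at least two. The permutation that follows this cycle and fixes all other indices violates (5). ∎

For the converse we use the KKM lemma [13]. Let $F_1,\dots,F_n$ be closed subsets of the standard simplex $\Delta\subset\mathbb R^n$. If every $t\in\Delta$ lies in some $F_i$ with $t_i>0$, then the sets have a common point.

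**Lemma 4.4.** *If $M$ is $r$-stable for some $r>0$, and the old apartments lie in a ball of radius $r$, then $(O,M)$ guarantees EF.*

*Proof.* By invariance, assume $\|o_i\|\le r$ for all $i$. By closedness, assume the tastes are distinct. Choose $K>n\max_{i,j,k}|\langle\alpha_i-\alpha_j,a_k\rangle|$. For $t\in\Delta$, put
$$f_i(x)=\langle\alpha_i,x\rangle+Kt_i,\qquad C_i(t)=\{x: f_i(x)\ge f_j(x)\text{ for all }j\}.$$
Let $B_k$ be the closed ball of radius $r$ around $a_k$. Let $F_i$ be the closed set of all $t$ for which the cell $C_i(t)$ contains some $B_k$.

The sets $F_i$ cover $\Delta$. Otherwise, for some $t$, no ball lies within a single cell. Every ball then contains a tie point, and moving each apartment to such a point contradicts stability.

If $t_i=0$, then $t_j\ge1/n$ for some $j$, and $f_j>f_i$ on all of $M$. Hence $t\notin F_i$. By the KKM lemma, some $t$ lies in all the $F_i$.

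For this $t$, let $A_i$ be the center of a ball contained in $C_i(t)$. For $j\ne i$, the affine function $f_i-f_j$ is nonconstant and is nonnegative on that ball, so it is positive at the center. The apartments $A_i$ are therefore distinct.

Moreover, $z_i=A_i-o_i$ lies in $C_i(t)$. So $\sum_if_i(z_i)\ge\sum_if_{\sigma(i)}(z_i)$ for every $\sigma$. The constant terms cancel, and (1) follows. ∎

### 4.2 Small Buildings Are Not Testing Sets

We use two classical facts.

- **Mixed volumes** [16, Section 5.1]. For polytopes $P_1,\dots,P_m\subset\mathbb R^m$, the volume of $\sum_k\lambda_kP_k$ is a polynomial in $\lambda\ge0$. Its coefficient of $\lambda_1\cdots\lambda_m$ is positive if there are segments $S_k\subseteq P_k$ with linearly independent directions.
- **The Rado–Horn theorem** [10]. A finite family of vectors splits into $k$ linearly independent subfamilies if every subfamily $S$ satisfies $|S|\le k\cdot\operatorname{rank}S$.

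**Lemma 4.5.** *Let each of $g_1,\dots,g_m$ be the maximum of a finite list of affine functions on a finite-dimensional real vector space. Suppose two functions can be chosen from each list so that the $m$ differences of their linear parts are linearly independent. Then some point is a tie point of every list.*

*Proof.* Restrict to an $m$-dimensional subspace on which the differences remain independent, and identify it with $\mathbb R^m$. Let $P_k$ be the convex hull of the gradients in list $k$.

For $\lambda_1,\dots,\lambda_m>0$, the subdifferentials $\sum_k\lambda_k\partial g_k(x)$ of the function $\sum_k\lambda_kg_k$ form a polyhedral subdivision of $\sum_k\lambda_kP_k$. The full-dimensional cells correspond to a finite set $V$ of points $x$, and $V$ does not depend on $\lambda$. Thus
$$\operatorname{vol}\Big(\sum_k\lambda_kP_k\Big)=\sum_{x\in V}\operatorname{vol}\Big(\sum_k\lambda_k\partial g_k(x)\Big).$$
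The coefficient of $\lambda_1\cdots\lambda_m$ is positive on the left. So for some $x\in V$, the term on the right depends on every $\lambda_k$. Then no $\partial g_k(x)$ is a single point, and $x$ is a tie point of every list. ∎

**Lemma 4.6.** *Every testing set has at least $d(n-1)+1$ apartments.*

*Proof.* We prove the following statement by induction on $d\ge0$.

> Any family of at most $d(n-1)$ vectors $x_k\in\mathbb R^{d+1}$ consists of tie points of some $n$ distinct linear functions.

This is trivial for $d=0$. Zero vectors are always tie points, so we discard them.

Suppose first that some subfamily $S$ has rank $\rho$, where $1\le\rho<d$, and $|S|>\rho(n-1)$. Fewer than $(d-\rho)(n-1)$ vectors lie outside $S$. Apply the induction hypothesis to their images in $\mathbb R^{d+1}/\operatorname{span}S$, and pull the functions back. They all vanish on $S$, so they tie there too.

Otherwise, every subfamily satisfies $|S|\le(n-1)\min(\operatorname{rank}S,d)$. Choose a vector $e\neq0$ outside all proper subspaces spanned by subfamilies. Modulo $e$, each subfamily $S$ has rank $\min(\operatorname{rank}S,d)$. By the Rado–Horn theorem, the family splits into groups $G_1,\dots,G_{n-1}$, each linearly independent modulo $e$.

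Fix a linear function $y$ with $y(e)=1$. We look for functions of the form
$$f_i=i\cdot y+\ell_i,\qquad\text{where $\ell_i$ is linear and }\ell_i(e)=0.$$
They are automatically distinct, since $f_i(e)=i$.

On the space of tuples $\ell=(\ell_1,\dots,\ell_n)$, define $g_k(\ell)=\max_i\big(i\,y(x_k)+\ell_i(x_k)\big)$. For $x_k\in G_j$, choose entries $j$ and $n$ of this list. Their linear parts differ by the form $\ell\mapsto(\ell_j-\ell_n)(x_k)$. These forms are linearly independent, because each group is independent modulo $e$. Lemma 4.5 gives the required $\ell$ and completes the induction.

Now let $m\le d(n-1)$, and apply the statement to the vectors $(a_k,1)$. We get $n$ distinct affine functions that tie at every apartment. Among functions with the same gradient, only the highest can attain the maximum. Replace the others by functions with new gradients and very low constant terms. This shows that $M$ is not a testing set. ∎

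In [8], a tropical polynomial is a maximum of affine functions, called monomials, with distinct nonnegative integer gradients. Its roots are its tie points.

**Corollary 4.7.** *Any $d(n-1)$ points of $\mathbb Q^d$ are roots of a common tropical polynomial with rational coefficients and at most $n$ monomials.*

*Proof.* In the preceding proof, choose $e$ and $y$ rational. Once two maximizing indices are fixed for each point, the conditions on $\ell$ form a feasible rational system of linear equations and inequalities. So the functions can be taken rational. Clear denominators, and add a common linear function to make the gradients nonnegative integers. ∎

### 4.3 Stable Testing Sets

**Lemma 4.8.** *Each of the following buildings is $r$-stable for some $r>0$:*

*(a) almost every building with $(d+1)(n-1)$ apartments;*

*(b) for $d=1$, any $n$ distinct points;*

*(c) for $d=2$, any $2n-1$ distinct points on the graph of a strictly convex function.*

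*Proof.* In each case we exhibit an open set of buildings, all of which are testing sets.

(a) Suppose every apartment is a tie point of $f_1,\dots,f_n$, which have distinct gradients. Form a multigraph on $\{1,\dots,n\}$ with one edge per apartment, joining two indices that tie there.

Take a minimal vertex set $S$ with $|S|\ge2$ that spans at least $(d+1)(|S|-1)$ edges, and keep exactly that many of them. By minimality, every nonempty $S'\subseteq S$ spans at most $(d+1)(|S'|-1)$ kept edges. By the theorem of Nash-Williams [14], this condition implies that the kept edges split into $d+1$ forests. By counting, each forest is a spanning tree of $S$.

Fix $i_0\in S$. Consider unknown affine functions $h_i$ for $i\in S$, with $h_{i_0}=0$. Impose the equation $h_i(a)=h_j(a)$ for each kept edge $ij$ and its apartment $a$. This is a square homogeneous linear system. It has the nonzero solution $h_i=f_i-f_{i_0}$, so its determinant vanishes.

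As a polynomial in $M$, this determinant is not identically zero. Indeed, place all apartments of the $k$-th tree at the $k$-th vertex of a $d$-simplex. Then every $h_i$ must vanish at all $d+1$ vertices, and hence everywhere.

Only finitely many such determinants can occur. Their zero sets form a closed null set, and every building outside it is a testing set.

(b) The maximum of $n$ affine functions of one variable with distinct slopes has at most $n-1$ tie points.

(c) The hypothesis says that the points have distinct abscissas and that the slopes between consecutive points strictly increase. This is an open condition. We show by induction on $k$ that $k$ affine functions with distinct gradients have at most $2(k-1)$ tie points in such a set. The case $k=1$ is trivial.

Let $f_k$ have the smallest coefficient of the second coordinate. Every tie point is either a tie point of $f_1,\dots,f_{k-1}$ or a zero of $g=\max_{i<k}(f_i-f_k)$. It suffices to show that $g$ has at most two zeros in the set.

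Suppose $x,x',x''$ are zeros, from left to right. Some $h=f_i-f_k$ with $i<k$ satisfies $h(x')=0$, and also $h(x),h(x'')\le0$. The point $x'$ lies strictly below the segment $xx''$, and $h$ is nondecreasing in the second coordinate. This forces $h(x)=h(x'')=0$. So $h$ vanishes at three non-collinear points, which is impossible because $f_i\ne f_k$. ∎

*Proof of Theorem 4.1.* Part (a) follows from Lemmas 4.3 and 4.6. If $M$ is $r$-stable, then $\lambda M$ is $\lambda r$-stable. So parts (b) and (c) follow from Lemmas 4.4 and 4.8. ∎

**Example 4.9.** Let $M$ consist of the $2n-1$ points $(nk,k^2)$, for integers $|k|\le n-1$. Each point other than the two ends lies below the line through its neighbors, at distance more than $1/\sqrt5>2/5$. So moving the points by at most $1/5$ preserves the condition of Lemma 4.8(c). Hence $5R\cdot M$ guarantees EF for every old building contained in a disc of radius $R$. No building with fewer apartments has this property.

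## 5 Guaranteeing Proportionality

Let $m=n$, and let $\bar a$ and $\bar o$ be the average new and old apartments. By [12, Lemma 4.2], payments can give every agent at least $1/n$ of the total improvement, as she values it, exactly when
$$\sum_i\langle\alpha_i,\;z_i-(\bar a-\bar o)\rangle\ge0.\tag{6}$$
A project *guarantees proportionality* if every profile admits an assignment satisfying (6).

**Proposition 5.1.** *A project with $m=n$ guarantees proportionality if and only if some doubly stochastic matrix $D$ satisfies $o_i-\bar o=\sum_kD_{ik}(a_k-\bar a)$ for all $i$. If $M$ affinely spans $\mathbb R^d$, then for every $O$, the project $(O,\lambda M)$ guarantees proportionality for all large $\lambda$.*

*Proof.* Each assignment defines a vector $(z_i-\bar a+\bar o)_i\in\mathbb R^{dn}$. By (6) and the separation theorem, proportionality is guaranteed exactly when $0$ lies in the convex hull of these vectors. By Birkhoff's theorem, this is the stated condition.

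If $M$ affinely spans $\mathbb R^d$, then $Q=\sum_k(a_k-\bar a)(a_k-\bar a)^{\mathsf T}$ is invertible. Put
$$D_{ik}=\frac1n+\frac1\lambda\,(o_i-\bar o)^{\mathsf T}Q^{-1}(a_k-\bar a).$$
The rows and columns of $D$ sum to $1$, and $D$ satisfies the required equations for $\lambda M$. It is nonnegative for large $\lambda$. ∎

## 6 Conclusions and Future Work

We asked when a building plan alone ensures that improvements can be divided without envy. Without surplus, a non-collinear plan for non-identical old apartments does so only by giving everyone the same upgrade. With about $d$ sufficiently different apartments per owner, no such exact matching is needed.

Three questions remain open.

1. What is the exact value of $s(n,d)$ for $d\ge3$ and $n\ge3$? Our bounds differ by $n-2$.
2. How much must the new apartments differ? For $d\ge3$ our proof gives no explicit scaling factor, and the factor may be too large for practical use.
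3. Can the assignment of Lemma 4.4 be found in polynomial time? The related problem of tropical independence reduces to mean payoff games [1].
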